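\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\C{\mathcal{C}}
\def\cL{\mathcal{L}}
\def\cB{\mathcal{B}}
\def\cS{\mathcal{S}}
\def\cE{\mathcal{E}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf Approximating maximal control invariant sets is PSPACE-complete, even with one input and symmetric constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the complexity of approximating the maximal control invariant set of a stabilizable discrete-time linear system, with rational data and bounded polytopic constraints that have the origin in their interior. Deciding whether a state lies in this set or outside its $\rho$-fold dilation is PSPACE-complete for every constant $\rho>1$. Under randomized reductions it remains so for $\rho=n^{1/2-\delta}$, where $n$ is the state dimension and $\delta\in(0,1/2)$ is fixed. The hard plants are controllable banks of undamped oscillators with one input, symmetric constraints, no disturbance and exponentially separated time scales. Unlimited off-line computation does not remove the obstacle. Unless PSPACE $\subseteq$ NP/poly, there are such plants whose maximal set cannot be approximated within $n^{1/3-\delta}$ by any rational mixed-integer linear description of polynomial size. The proof identifies the minimization of the output peak with hedging in a game against chance. The games come from an interactive proof that stays sound when the prover chooses most of the challenges.
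\end{abstract}

\section{Introduction}

A constrained system can be operated safely from a given state only if some admissible input keeps it within its limits forever. The states with this property form the maximal control invariant set. No controller works on a larger region, so this set is the benchmark for the terminal sets and domains of attraction used in predictive control \cite{BM,HMV}.

The classical way to approach it is to iterate the one-step backward operator, from the outside \cite{Bertsekas} or from the inside \cite{GC}. Fiacchini and Alamir \cite{FA,FA2} showed that the Minkowski sums and convex hulls in such iterations need not be carried out. They keep the invariant set as the projection of a polyhedron and certify it by linear programming, which allows them to treat high-dimensional systems. In \cite{FA} the conservatism is assessed through the ratio between the radii of the computed set and of the maximal one along random rays. Implicit representations have since been developed further \cite{ALOT}, and the inner iterations converge exponentially under mild conditions \cite{LO}. However, the number of steps depends on the plant and can be exponential in the bit size of the data. This leaves open whether some other method, or some other implicit representation, can guarantee a reasonable ratio at polynomial cost.

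The lower bounds that we know of concern exact questions. The closest is due to Villanueva and Houska \cite{VH}. They prove that verifying control invariance of a polytope given by inequalities is coNP-complete, and they deduce coNP-hardness of exact computation of the maximal set. Exact reachability is studied in \cite{FOPSW}, stability of linear predictive control in \cite{Lofberg}, and the exact simulation of Boolean programs by linear constraints in \cite{BenAmram}. In an autonomous system, time can enumerate the assignments of a formula \cite{BP}. For approximation, that mechanism cannot lead beyond coNP, see Remark~\ref{rem:auto}.

Here we show that one bounded input makes even a very coarse approximation PSPACE-hard. Let $\C$ be the maximal control invariant set, and consider the problem of distinguishing $x\in\C$ from $x\notin\rho\C$. For stabilizable rational systems, with bounded polytopic constraints that have the origin in their interior, it can be solved in polynomial space. For single-input banks of undamped oscillators with symmetric constraints, we prove the following.
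\begin{enumerate}
\item The problem is PSPACE-hard for every constant $\rho>1$ (Theorem~\ref{th:const}).
\item Under randomized reductions it is PSPACE-hard for $\rho=n^{1/2-\delta}$ (Theorem~\ref{th:half}). For comparison, a symmetric convex body is always within a factor $\sqrt n$ of a single ellipsoid \cite{John}.
\item There is a fixed sequence of plants for which \emph{every} sequence of sets within a factor $n^{1/3-\delta}$ of $\C$ has a PSPACE-hard membership problem, under reductions computed by polynomial-size circuits (Theorem~\ref{th:fixed}).
\end{enumerate}
Under standard complexity assumptions, these results exclude polynomial-time algorithms even with free calls to a mixed-integer linear solver. They also exclude implicit linear descriptions of polynomial size, however they are found. They are worst-case results, and the plants have exponentially separated time scales.

The mechanism is the following. A weakly actuated oscillator can produce a tone whose amplitude follows the phases of all slower oscillators, but cannot react to its own phase. It thus acts as a bet placed just before a coin is tossed. The least peak attainable with such bets is the value of a game against chance \cite{Papadimitriou}, although the plant is deterministic. To approach the exponent $1/2$ we need games whose payoff is an average of parities and can be won almost perfectly. In such games a cheating player may add several plays modulo two, which defeats the usual interactive proofs. We therefore construct a proof system in which a small fraction of honest rounds suffices for soundness, wherever these rounds occur.

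Several ingredients are borrowed. Arithmetization and the merging of claims along a curve come from the proof of IP $=$ PSPACE \cite{LFKN,Shamir,Shen}. Debates that resist a small fraction of errors appear in \cite{CFLS,Drucker}. The encoding of quadratic equations by tensors of small weight, and the analysis of sums of assignments, follow work on coding problems and probabilistically checkable proofs \cite{ABSS,AK,KS,BGR}. Powering and sampling parity constraints is a standard device, see \cite{HV}. Lemma~\ref{lem:hedge} is the finite superhedging argument of mathematical finance \cite{FS}.

\paragraph*{Notations}
We write $[k]=\{1,\dots,k\}$, and $e_j$ is the $j$-th unit vector. The imaginary unit is $\ii$, expectation is $\E$, and $\F_2$ is the field with two elements. For a vector $z$ and an index set $S$, $z_S=\prod_{j\in S}z_j$. The length of a binary word $w$ is denoted by $\ell$. For complexity classes, Savitch's theorem and quantified Boolean formulas we refer to \cite{AB}.

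\section{Problem formulation and preliminary results}

Consider the system
\begin{equation}\label{eq:sys}
x^+=Ax+Bu,\qquad x\in X\subseteq\mathbb R^n,\quad u\in U .
\end{equation}

\begin{assumption}\label{ass}
The pair $(A,B)$ is rational and stabilizable. The sets $X$ and $U$ are bounded polytopes, given by rational inequalities, with the origin in their interior.
\end{assumption}

The maximal control invariant set $\C$ consists of the initial states of the trajectories that satisfy the constraints at all times. Its gauge
\[
\|x\|_\C=\inf\{\lambda>0:\ x\in\lambda\C\}
\]
is the least factor by which $X$ and $U$ must be scaled to make $x$ safe. It is the reciprocal of the radius of $\C$ along the ray through $x$, measured in multiples of $x$.

\begin{definition}
An instance of $\mathrm{Gap}(\rho)$ is a system satisfying Assumption~\ref{ass} and a rational state $x$ such that either $\|x\|_\C\le1$ or $\|x\|_\C>\rho$. The task is to tell which holds.
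\end{definition}

\begin{definition}
System \eqref{eq:sys} is an \emph{oscillator bank} if $A$ is block diagonal with $2\times2$ rotation blocks, $B$ has one column, $(A,B)$ is controllable and, for some vector $c$,
\[
X=\{x:\ \|x\|_\infty\le1,\ |c^Tx|\le1\},\qquad U=[-1,1].
\]
\end{definition}

Appending $c^Tx$ as a further state keeps the system stabilizable and turns $X$ into the unit box. Our hardness results thus hold for box constraints too. We first record the upper bound, which is a routine discretization.

\begin{proposition}\label{prop:upper}
$\mathrm{Gap}(\rho)$ is solvable in polynomial space, even when the rational number $\rho>1$ is part of the input.
\end{proposition}

\begin{proof}
A Kalman decomposition and a deadbeat gain for the controllable part give, in polynomial time, a rational $K_0$ such that $A_0=A+BK_0$ is Schur stable. The solution of $P=I+A_0^TPA_0$ has polynomial bit size, and
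\begin{equation}\label{eq:decay}
\|A_0^t\|\le\|P\|^{1/2}(1-1/\|P\|)^{t/2}.
\end{equation}
These norms sum to at most $2\|P\|^{3/2}$. Hence we can compute $\eps>0$, of polynomial bit size, with the following property. If $e(0)$ and all the vectors $e(t+1)-A_0e(t)$ have sup norm at most $2\eps$, then $(e(t),K_0e(t))\in(\rho-1)(X\times U)$ for all $t$.

Form a graph on the points of $\eps\mathbb Z^n$ within distance $\eps$ of $X$. Draw an arc from $p$ to $p'$ if some $(\xi,u)\in X\times U$ satisfies $\|\xi-p\|_\infty\le\eps$ and $\|A\xi+Bu-p'\|_\infty\le\eps$. Let $p_0$ be a grid point nearest to $x$.

If $x\in\C$, rounding an admissible trajectory gives an infinite path from $p_0$. Conversely, let $(\xi(t),u(t))$ witness the arcs of such a path. The input $u(t)+K_0(x(t)-\xi(t))$ keeps the trajectory from $x$ in $\rho(X\times U)$, so $x\in\rho\C$. The graph has exponentially many nodes, and its arcs are tested by linear programming. By Savitch's theorem, the existence of the path is decidable in polynomial space.
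\end{proof}

\begin{remark}\label{rem:auto}
If $B=0$, unsafe instances have short certificates. By \eqref{eq:decay}, a violation occurs at a time $t$ with polynomially many digits. All powers of $A$ are bounded by $\|P\|^{1/2}$, so repeated squaring with polynomial precision gives $A^tx$ to the required accuracy. Without input, the problem is therefore in coNP.
\end{remark}

Our reductions pass through the following games.

\begin{definition}
A \emph{game} consists of a payoff $f:\{\pm1\}^v\to[-1,1]$ and a set $J\subseteq[v]$ of \emph{chance} coordinates. A probability law on $\{\pm1\}^v$ is \emph{fair} if $\E[z_j\mid z_1,\dots,z_{j-1}]=0$ for every $j\in J$. The value $\val(f)$ is the maximum of $\E f$ over fair laws.

A \emph{parity payoff} has the form $f(z)=\E[\sigma z_S]$, where the sign $\sigma$ and the set $S\subseteq[v]$ are produced from uniform random bits by a given circuit, the \emph{sampler}.
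\end{definition}

\section{Games with parity payoffs}

Fix a language $\cL$ in PSPACE. In this section we build games with parity payoffs in which $1-\val(f)$ is much smaller for $w\in\cL$ than for $w\notin\cL$.

\subsection{A proof system that needs few honest rounds}

A \emph{transcript} with $K$ rounds is a bit string
\[
(w,q_0,q_1,r_1,\dots,q_K,r_K).
\]
The $q_j$ are messages of fixed lengths and the $r_j\in\F_2^\kappa$ are challenges. The $j$-th \emph{history} is the part of the transcript that precedes $r_j$.

\begin{lemma}\label{lem:protocol}
There are integers $d,\Delta_0\ge1$, polynomially bounded in $\ell$, such that the following holds whenever $2^\kappa\ge\Delta_0K$. One can construct, in time polynomial in $\ell$, $K$ and $2^\kappa$, a circuit that accepts or rejects transcripts. Every history has an associated set of at most $\Delta_0K$ \emph{lucky} challenges, and:
\begin{enumerate}
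\item[(i)] if $w\in\cL$, each $q_j$ can be chosen as a function of $w$ and the earlier challenges so that the transcript is always accepted;
\item[(ii)] if $w\notin\cL$, then in every accepted transcript at most $d-1$ challenges are not lucky for their history.
\end{enumerate}
\end{lemma}

\begin{proof}
For words of length $\ell$, membership in $\cL$ is expressed by a quantified Boolean formula with free variables $w$ and a 3-CNF matrix. The formula is constructible in polynomial time. Let $\mu$ be its total number of variables.

Identify $\F_2^\kappa$ with the field $\F$ of $2^\kappa$ elements, and let $P_0:\F^\mu\to\F$ be the arithmetization of the matrix. Write $p^{a\leftarrow b}$ for the point $p$ with its $a$-th coordinate replaced by $b$. For a polynomial $P$ and an index $a$, put $P^b(p)=P(p^{a\leftarrow b})$. Following \cite{Shen}, consider the operations that map $P$ to
\[
(1-p_a)P^0+p_aP^1,\quad P^0P^1,\quad 1-(1-P^0)(1-P^1).
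\]
The first makes $P$ linear in $p_a$ and preserves its values at Boolean points. The other two implement the quantifiers. Eliminate the quantifiers from the inside out, linearizing all variables before each one. This gives polynomials $P_0,\dots,P_d$ with $d\le\mu(\mu+1)$ and
\begin{equation}\label{eq:rec}
P_i(p)=\Psi_i\bigl(p,P_{i-1}(p^{a_i\leftarrow0}),P_{i-1}(p^{a_i\leftarrow1})\bigr),
\end{equation}
where each $\Psi_i$ is one of the three expressions above. Their degrees are at most $\Delta=\mu\max\{2,\deg P_0\}$. At $p_0=(w,0)$ we have $P_d(p_0)=1$ if and only if $w\in\cL$.

The transcript defines points $p_j\in\F^\mu$ and claims $y_{j,i}$ for the values $P_i(p_j)$, $0\le i\le d$. The message $q_0$ lists the claims $y_{0,i}$. For $j\ge1$, let $c_j:\F\to\F^\mu$ be the curve of degree less than $2\mu j$ that passes, at fixed distinct nodes, through all the points
\[
p_l^{a\leftarrow b},\qquad 0\le l<j,\quad a\in[\mu],\quad b\in\{0,1\}.
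\]
The message $q_j$ lists univariate polynomials $q_{j,0},\dots,q_{j,d}$ of degree at most $2\mu K\Delta$. We set $p_j=c_j(r_j)$ and $y_{j,i}=q_{j,i}(r_j)$. The circuit accepts if:
\begin{itemize}
\item $y_{0,d}=1$;
\item $y_{l,0}=P_0(p_l)$ for $0\le l\le K$;
\item for all $l<j$ and $i\ge1$, identity \eqref{eq:rec} holds at $p_l$ when its left side is replaced by $y_{l,i}$, and the two values of $P_{i-1}$ by those of $q_{j,i-1}$ at the corresponding nodes.
\end{itemize}
Thus no claim is ever discarded: each round tests all the earlier ones. The choices $y_{0,i}=P_i(p_0)$ and $q_{j,i}=P_i\circ c_j$ prove (i).

Call a challenge lucky for the $j$-th history if it is a root of one of the nonzero polynomials among $q_{j,i}-P_i\circ c_j$, $0\le i\le d$. There are at most $\Delta_0K$ such roots, with $\Delta_0=2\mu\Delta(d+1)$.

Let $w\notin\cL$ and take an accepted transcript. Let $i_j$ be the least $i$ such that $y_{l,i}\ne P_i(p_l)$ for some $l\le j$. The first two tests give
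\[
d\ge i_0\ge i_1\ge\dots\ge i_K\ge1 .
\]
For $i=i_{j-1}$, the third test forces $q_{j,i-1}\ne P_{i-1}\circ c_j$. If $r_j$ is not lucky, the claim $y_{j,i-1}$ is therefore false, and $i_j<i_{j-1}$. This can happen at most $d-1$ times.
\end{proof}

\subsection{Linear functionals of small weight}

Here polynomials are regarded as functions on $\F_2^M$. Let $\Lambda$ be an $\F_2$-linear functional on the polynomials of degree at most $s$. Define
\[
\wt(\Lambda)=2^s\Pr[\Lambda(a_1\cdots a_s)=1],
\]
where $a_1,\dots,a_s$ are independent, uniformly random affine functions. Evaluation at a point has weight one. The next lemma shows that, in low degree, a functional of small weight is a sum of few evaluations.

\begin{lemma}\label{lem:decode}
Let $s=bk_0$ with integers $b\ge2$ and $k_0>2^bR$. Let $\cE$ be a set of polynomials of degree at most two. Suppose that $\Lambda(1)=1$, that $\wt(\Lambda)\le R$, and that $\Lambda(gp)=0$ whenever $g\in\cE$ and $\deg p\le s-2$. Then there is a set $\cS$ of common zeros of $\cE$ such that
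\begin{equation}\label{eq:sum}
\Lambda(p)=\sum_{\zeta\in\cS}p(\zeta)\quad\text{whenever }\deg p\le b,
\end{equation}
and $(1-2^bR/k_0)\,|\cS|\le\wt(\Lambda)$.
\end{lemma}

\begin{proof}
Products of $b$ affine functions span the polynomials of degree at most $b$. For a nonzero functional $\psi$ on that space, $\psi(a_1\cdots a_b)$ is thus a nonzero multilinear form in $a_1,\dots,a_b$. Fixing its arguments one at a time gives
\begin{equation}\label{eq:multi}
\Pr[\psi(a_1\cdots a_b)=1]\ge2^{-b}.
\end{equation}

The values of $a_1,\dots,a_i$ split $\F_2^M$ into $2^i$ possibly empty cells, whose indicators have degree at most $i$. Call a cell $W$ \emph{odd} if $\Lambda(1_W)=1$, and let $o_i$ be the number of odd cells. Every odd cell has an odd subcell, so $o_i$ is nondecreasing. Also $\E o_s=\wt(\Lambda)\le R$. Hence there is $i\le s-b$ with
\begin{equation}\label{eq:plateau}
\E[o_{i+b}-o_i]\le R/k_0 .
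\end{equation}

Fix $a_1,\dots,a_i$. For a cell $W$, put $\Lambda_W(p)=\Lambda(1_Wp)$ for $\deg p\le b$. If $W$ is odd, there is a unique point $\zeta^W$ with $a(\zeta^W)=\Lambda_W(a)$ for all affine $a$. It lies in $W$, because $a_1,\dots,a_i$ are constant there. Call $W$ \emph{clean} if it is odd and $\Lambda_W$ is evaluation at $\zeta^W$, or if it is not odd and $\Lambda_W=0$.

Suppose that $W$ is not clean, and draw $a_{i+1},\dots,a_{i+b}$. If $W$ is not odd, it has an odd subcell with probability at least $2^{-b}$, by \eqref{eq:multi}.

If $W$ is odd, then with probability at least $2^{-b}$ the functional $\Lambda_W$ differs from evaluation at $\zeta^W$ on the product $a_{i+1}\cdots a_{i+b}$. In that event $W$ has more than one odd subcell. Indeed, if it had exactly one, $\Lambda_W$ would return the value on that subcell of every function of $a_{i+1},\dots,a_{i+b}$. Then $\zeta^W$ would lie in that subcell, and the two functionals would agree on the product.

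In both cases $o_{i+b}>o_i$ with conditional probability at least $2^{-b}$. By \eqref{eq:plateau}, all cells are clean with probability at least $1-2^bR/k_0>0$. Among these outcomes choose one with the least $o_i$, and let $\cS=\{\zeta^W:W\text{ odd}\}$. Summing $\Lambda_W$ over the cells gives \eqref{eq:sum}. For $g\in\cE$ we have $g(\zeta^W)=\Lambda(1_Wg)=0$. Finally,
\[
\wt(\Lambda)\ge\E o_i\ge(1-2^bR/k_0)|\cS| .\qedhere
\]
\end{proof}

\subsection{The games}

\begin{proposition}\label{prop:game}
Fix an integer $R\ge3$ and $\eps\in(0,1)$. There are a rational constant $\eta\in(0,1/R]$ and a polynomial-time map from words $w$ to games with parity payoffs and $v\ge\ell$ such that
\begin{align*}
w\in\cL&\ \Rightarrow\ \val(f)\ge1-\eta,\\
w\notin\cL&\ \Rightarrow\ \val(f)\le1-(R-\eps)\eta .
\end{align*}
For $R=3$ one can also arrange that, among words of a given length, $w$ affects only the sign $\sigma$ returned by the sampler.
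\end{proposition}

\begin{proof}
Put $b=2R$, $k_0=\lceil2^{b+1}R^2/\eps\rceil$, $s=bk_0$ and $\eta=2^{1-s}$. Apply Lemma~\ref{lem:protocol} with $K=Rd$ and with the least $\kappa$ such that
\begin{equation}\label{eq:kappa}
K(\Delta_0K)^R\,2^{-\kappa}\le\eps\eta/2 .
\end{equation}
Then $2^\kappa$ is polynomial in $\ell$.

Let $\zeta\in\F_2^M$ list the bits of a transcript, in order, followed by the values of the gates of the circuit. Correct evaluation and acceptance are expressed by the vanishing of a set $\cE_0$ of polynomials of degree at most two. This set depends only on $\ell$. Let $\cE_w=\{\zeta_i+w_i:i\in[\ell]\}$.

Take $\cE=\cE_0\cup\cE_w$ for the first assertion, and $\cE=\cE_0$ for the second. In both cases let $\mathcal I$ be the list formed by $\cE_w$ and by the products of the elements of $\cE$ with the monomials of degree at most $s-2$.

\emph{The game.} There is one coordinate for each nonempty $T\subseteq[M]$ with $|T|\le s$. The coordinates are ordered by $\max T$, with the singleton first in case of a tie. The chance coordinates are the singletons of the challenge bits. A play defines a functional $\Lambda$ with $\Lambda(1)=1$, by letting coordinate $T$ equal $(-1)^{\Lambda(\zeta_T)}$. The payoff is
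\[
f=\E\,(-1)^{\Lambda(p+a_1\cdots a_s)},
\]
where $p$ is the sum of a uniformly random sublist of $\mathcal I$.

This is a parity payoff. The set $S$ consists of the nonconstant monomials of $p+a_1\cdots a_s$, and the constant term gives $\sigma$. In the second construction $w$ enters only that term. Moreover,
\begin{equation}\label{eq:payoff}
f=\begin{cases}1-\eta\wt(\Lambda)&\text{if $\Lambda$ vanishes on $\mathcal I$},\\0&\text{otherwise}.\end{cases}
\end{equation}

\emph{The case $w\in\cL$.} Draw the challenges uniformly and choose the messages by Lemma~\ref{lem:protocol}(i). Let $\Lambda$ be evaluation at the resulting $\zeta$. This law is fair and gives $f=1-\eta$.

\emph{The case $w\notin\cL$.} Fix a fair law. Let $\hat r_j\in\F_2^\kappa$ be obtained by applying $\Lambda$ to the bits of $r_j$. Let $O_j$ be a set of fewer than $R$ possible $j$-th histories such that
\[
\Lambda(p)=\sum_{o\in O_j}p(o)
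\]
for all polynomials $p$ of degree at most $b$ in the bits of that history.

If such a set exists, it is unique. Indeed, the symmetric difference of two candidates has fewer than $2R$ points, and a product of fewer than $2R$ literals would isolate one of them. Hence $O_j$ is determined by coordinates of the game that precede those of $\hat r_j$. By fairness, $\hat r_j$ is uniform given these coordinates.

Call the play \emph{exceptional} if, for some $j$, the set $O_j$ exists and $\hat r_j$ is a sum of one lucky challenge for each history in $O_j$. By \eqref{eq:kappa}, this has probability at most $\eps\eta/2$.

We claim that $\wt(\Lambda)\ge R-\eps/2$ if the play is not exceptional and $\Lambda$ vanishes on $\mathcal I$. Suppose not. Lemma~\ref{lem:decode} and the choice of $k_0$ give a set $\cS$ of fewer than $R$ accepted transcripts that satisfies \eqref{eq:sum}. All of them begin with $w$. In the first construction this follows from $\cE_w\subseteq\cE$. In the second, $|\cS|$ is less than three and is odd, since $\Lambda(1)=1$. Thus $\cS$ has one element, and it begins with $w$ because $\Lambda$ vanishes on $\cE_w$.

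By \eqref{eq:sum}, each $O_j$ exists and consists of the $j$-th histories that occur an odd number of times in $\cS$. Say that round $j$ \emph{branches} if two members of $\cS$ have the same $j$-th history but different $j$-th challenges. Such a round increases the number of distinct prefixes, so at most $|\cS|-1$ rounds branch.

In any other round the challenge is a function of the history on $\cS$. By \eqref{eq:sum}, $\hat r_j$ is then the sum of the challenges that follow the histories in $O_j$. The play is not exceptional, so one of these challenges is not lucky. By Lemma~\ref{lem:protocol}(ii), there are at most $|\cS|(d-1)$ such rounds. Altogether $K\le|\cS|d-1<Rd$, a contradiction.

By the claim and \eqref{eq:payoff}, $f\le1-(R-\eps/2)\eta$ on all plays that are not exceptional. The exceptional plays add at most $\eps\eta/2$ to $\E f$.
\end{proof}

\section{From games to oscillator banks}

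A \emph{frequency} is a vector $\nu\in\{-1,0,1\}^D$. By a trigonometric polynomial we mean a real function
\[
F(\theta)=\sum_\nu\hat F(\nu)e^{\ii\nu\cdot\theta}
\]
with such frequencies. The \emph{level} $j(\gamma)$ of a nonzero frequency $\gamma$ is the index of its first nonzero entry. Its \emph{band} is
\[
\cB(\gamma)=\{\nu:\ \nu_l=\gamma_l\ \text{ for all }l\ge j(\gamma)\}.
\]
In the plant, the angle $\theta_{j+1}$ will turn much faster than $\theta_j$. The band then consists of the slow modulations of the tone $\gamma$.

\begin{definition}
Let $\Gamma=-\Gamma$ be a set of nonzero frequencies. A trigonometric polynomial $H$ is a \emph{$\Gamma$-correction} of $F$ if every frequency of $F-H$ lies in the band of some $\gamma\in\Gamma$. A probability law on $\{0,\pi\}^D$ is \emph{$\Gamma$-neutral} if
\[
\E\bigl[g(\theta_1,\dots,\theta_{j(\gamma)-1})\,e^{\ii\gamma\cdot\theta}\bigr]=0
\]
for all $\gamma\in\Gamma$ and all functions $g$.
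\end{definition}

Corrections will give safe inputs, and neutral laws will show that no safe input exists.

\subsection{Hedging and amplification}

Given a game, let $I_j$ be the largest change of $f$ caused by flipping $z_j$. Choose $\alpha$ with $0<\alpha\le1/(2+\sum_jI_j)$, and put
\[
\phi=1-\alpha+\alpha f,\qquad V=1-\alpha+\alpha\val(f).
\]

\begin{lemma}\label{lem:hedge}
There are functions $g_j$, $j\in J$, such that
\[
h(z)=\phi(z)-\sum_{j\in J}g_j(z_1,\dots,z_{j-1})\,z_j
\]
satisfies $0\le h\le V$ on $\{\pm1\}^v$.
\end{lemma}

\begin{proof}
Put $f_v=f$. Obtain $f_{j-1}$ from $f_j$ by averaging over $z_j$ if $j\in J$, and by maximizing over $z_j$ otherwise. The maximizing choices define a fair law, so $-1\le f_0\le\val(f)$.

For $j\in J$, the difference $f_j-f_{j-1}$ is $z_j$ times a function of the earlier coordinates. Let $g_j$ be $\alpha$ times that function. For $j\notin J$ we have $-I_j\le f_j-f_{j-1}\le0$, because averages and maxima do not increase the sensitivity to $z_j$. The bounds now follow from
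\[
h=1-\alpha+\alpha f_0+\alpha\sum_{j\notin J}(f_j-f_{j-1}).\qedhere
\]
\end{proof}

Extend $\phi$, $h$ and the $g_j$ multilinearly to $[-1,1]^v$. This preserves their bounds. Let $D=kv$, and divide $\theta_1,\dots,\theta_D$ into $k$ consecutive blocks of length $v$. Let $\phi_i$ and $h_i$ be $\phi$ and $h$ evaluated at the cosines of the angles of block $i$. Put
\[
\Phi_i=\phi_i\phi_{i+1}\cdots\phi_k,\qquad \Phi_{k+1}=1 .
\]

\begin{lemma}\label{lem:amp}
For $i\in[k]$, let $\Sigma_i=-\Sigma_i$ be a set of frequencies supported on blocks $i,\dots,k$. Let $F_i$ have its frequencies in $\Sigma_i$, with $\|F_i-\Phi_i\|_\infty\le\tau$. Put $F_{k+1}=1$ and $\Sigma_{k+1}=\{0\}$. Let $\Gamma$ consist of all $\pm e_j+\nu$, where $j$ is a chance coordinate of some block $i$ and $\nu\in\Sigma_{i+1}$.

Then $F_1$ has a $\Gamma$-correction $H$ with $\|H\|_\infty\le V^k+k\tau$, and there is a $\Gamma$-neutral law with $\E F_1\ge V^k-\tau$.
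\end{lemma}

\begin{proof}
Define
\[
H=F_1-\sum_{i=1}^kh_1\cdots h_{i-1}(\phi_i-h_i)F_{i+1}.
\]
Expand $\phi_i-h_i$ by Lemma~\ref{lem:hedge}. Each term of the sum is then $\cos\theta_j\,F_{i+1}$, for a chance coordinate $j$ of block $i$, times a multilinear function of $\cos\theta_1,\dots,\cos\theta_{j-1}$. Hence $H$ is a $\Gamma$-correction.

If every $F_i$ is replaced by $\Phi_i$, the expression for $H$ telescopes to $h_1\cdots h_k$, which lies in $[0,V^k]$. The functions $h_i$ and $\phi_i$ take values in $[0,1]$, so the replacement changes $H$ by at most $k\tau$.

Next draw the blocks independently from an optimal fair law, with $\cos\theta_j=z_j$. Then $\E\Phi_1=V^k$. For $\gamma=\pm e_j+\nu\in\Gamma$, the vector $\nu$ is supported on later blocks. Independence and fairness therefore give
\[
\E[g\,e^{\ii\gamma\cdot\theta}]=\E[g\,z_j]\;\E[e^{\ii\nu\cdot\theta}]=0 .\qedhere
\]
\end{proof}

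\subsection{The plant}

\begin{proposition}\label{prop:plant}
Let $\Gamma$ and $\Sigma$ be symmetric sets of frequencies, with $0\notin\Gamma$ and $\Sigma\ne\emptyset$. In time polynomial in $D$, $|\Gamma|$ and $|\Sigma|$, one can construct a rational oscillator bank with $n\le|\Gamma|+2|\Sigma|$ and a rational linear map $F\mapsto x_F$, defined on the trigonometric polynomials with frequencies in $\Sigma$, such that
\[
\tfrac12\,\E F\le\|x_F\|_\C\le2\|H\|_\infty
\]
for every $\Gamma$-neutral law and every $\Gamma$-correction $H$ of $F$.
\end{proposition}

\begin{proof}
\emph{Frequencies.} Add a slowest angle $\theta_0$. Frequencies and bands now have entries $0,\dots,D$, and there are $G=3^{D+1}$ frequencies. Extend the elements of $\Gamma$ and $\Sigma$ by a zero entry, and let
\[
\Gamma'=\Gamma\cup\{\pm e_0+\nu:\nu\in\Sigma\}.
\]
Two bands are nested or disjoint. Let $\Gamma_+$ consist of the $\gamma\in\Gamma'$ whose first nonzero entry is $+1$ and whose band is maximal among the bands of $\Gamma'$. The sets $\pm\cB(\gamma)$, $\gamma\in\Gamma_+$, are disjoint and cover all bands of $\Gamma'$.

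Put $Q=2^{2D+10}$ and $T_j=Q^{2(D+1-j)}$ for $0\le j\le D$. Choose $\omega_j$ such that
\begin{equation}\label{eq:omega}
|\omega_j-\pi/T_j|\le1/(Q^2T_0)
\end{equation}
and $e^{\ii\omega_j}$ has rational real and imaginary parts. The parametrization $(1+\ii p)/(1-\ii p)$ of the circle achieves this with polynomial bit size. The numbers $\lambda_\nu=e^{\ii\nu\cdot\omega}$ then have rational parts of polynomial bit size too.

We have $3\le\omega_jT_j\le4$ and $\sum_{l<j}\omega_l\le5/(Q^2T_j)$. For $\gamma$ of level $j$, it follows that
\begin{align}
|\lambda_\nu-\lambda_\gamma|&\le5/(Q^2T_j)&&\text{if }\nu\in\cB(\gamma),\label{eq:in}\\
|\lambda_\nu-\lambda_\gamma|&\ge1/T_j&&\text{if }\nu\notin\cB(\gamma).\label{eq:out}
\end{align}
To see \eqref{eq:out}, let $l\ge j$ be the last index at which $\nu$ and $\gamma$ differ. Then $2/T_l\le|(\nu-\gamma)\cdot\omega|\le\pi$.

\emph{The system.} For each $\gamma\in\Gamma_+$ take a complex state with
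\[
\xi_\gamma^+=\lambda_\gamma\xi_\gamma+b_\gamma u,\qquad b_\gamma=1/(QT_{j(\gamma)}),
\]
where the real input $u$ is common to all of them. With $y=\sum_\gamma\re\xi_\gamma$, the constraints are
\[
|u|\le1,\qquad|y|\le1,\qquad|\re\xi_\gamma|,\ |\im\xi_\gamma|\le G .
\]
The eigenvalues $\lambda_{\pm\gamma}$ are distinct by \eqref{eq:out}, and no $b_\gamma$ vanishes. The system is therefore controllable. Dividing the state by $G$ makes it an oscillator bank, of dimension $2|\Gamma_+|\le|\Gamma'|$.

For a $\Gamma$-correction $H$ of $F$, including $H=F$, we can write
\begin{equation}\label{eq:expand}
\sin\theta_0\;H=\re\sum_{\gamma\in\Gamma_+}\sum_{\nu\in\cB(\gamma)}a_\nu e^{\ii\nu\cdot\theta}.
\end{equation}
Here $a_\nu=-\ii\nu_0\hat H(\nu_1,\dots,\nu_D)$, so $|a_\nu|\le\|H\|_\infty$. Define $x_F$ by
\[
\xi_\gamma(0)=\sum_{\nu\in\cB(\gamma)}a_\nu .
\]
This does not depend on the choice of $H$. If $j(\gamma)\ge1$, the terms with $\nu_0=\pm1$ cancel and the sum is zero. If $j(\gamma)=0$, the sum is $a_\gamma$. By maximality, $\gamma$ then lies in no band of $\Gamma$, so $H$ and $F$ have the same coefficient there.

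\emph{Upper bound.} By homogeneity, assume $\|H\|_\infty\le1$. For $\gamma\in\Gamma_+$ and $\nu\in\cB(\gamma)$, put
\[
u_\nu=a_\nu(\lambda_\nu-\lambda_\gamma)/b_\gamma,\qquad u_{-\nu}=\bar u_\nu,
\]
and let all other $u_\nu$ vanish. By \eqref{eq:in}, $\sum_\nu|u_\nu|\le5G/Q\le1$. Hence $u(t)=\sum_\nu u_\nu\lambda_\nu^t$ is a real admissible input. The trajectory from $x_F$ is
\[
\xi_\gamma(t)=\sum_{\nu\in\cB(\gamma)}a_\nu\lambda_\nu^t
+\sum_{\nu\notin\cB(\gamma)}b_\gamma u_\nu\frac{\lambda_\nu^t-\lambda_\gamma^t}{\lambda_\nu-\lambda_\gamma}.
\]
By \eqref{eq:out}, the second sum has modulus at most $2/Q$. Thus $|\xi_\gamma(t)|\le3^D+2/Q\le G$. Evaluating \eqref{eq:expand} at $\theta=\omega t$ gives
\begin{equation}\label{eq:err1}
|y(t)|\le1+2G/Q\le2\quad\text{for all }t.
\end{equation}
Therefore $x_F\in2\C$.

\emph{Lower bound.} By homogeneity, it suffices to show that $x_F\in\C$ implies $\E F\le2$. Fix an admissible trajectory from $x_F$. The envelopes $g_\gamma(t)=\lambda_\gamma^{-t}\xi_\gamma(t)$ satisfy
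\[
|g_\gamma(t)|\le2G,\qquad|g_\gamma(t+1)-g_\gamma(t)|\le b_\gamma .
\]
Draw $(\theta_1,\dots,\theta_D)=\pi\beta$ from the neutral law, where $\beta\in\{0,1\}^D$, and set $\theta_0=\pi/2$. Define the integer times $t_0=0$ and
\[
t_j=T_0/2+\sum_{1\le l<j}\beta_lT_l,\qquad1\le j\le D+1.
\]
Put $t=t_{D+1}$, and note that $t\le T_0$.

For $j\ge1$, the ratio $t_j/T_j$ is an even integer. For every $j\ge0$, $\sum_{l>j}\pi T_l/T_j\le4/Q^2$. With \eqref{eq:omega}, this shows that $\omega_jt$ is within $5/Q^2$ of $\theta_j$ modulo $2\pi$, for $0\le j\le D$. Moreover $0\le t-t_j\le2T_j$, so $|g_\gamma(t)-g_\gamma(t_{j(\gamma)})|\le2/Q$. Consequently $y(t)$ differs from
\[
Y=\re\sum_{\gamma\in\Gamma_+}g_\gamma(t_{j(\gamma)})\,e^{\ii\gamma\cdot\theta}
\]
by at most
\begin{equation}\label{eq:err2}
2G/Q+10G^2(D+1)/Q^2\le1 .
\end{equation}
In particular, $Y\le2$.

The time $t_j$ depends only on $\theta_1,\dots,\theta_{j-1}$. By neutrality, the terms of $Y$ with $j(\gamma)\ge1$ have mean zero. So do the terms with $j(\gamma)\ge1$ in \eqref{eq:expand}, written for $H=F$. The terms with $j(\gamma)=0$ are the same in the two expressions. As $\sin\theta_0=1$, we obtain $\E F=\E Y\le2$.
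\end{proof}

Apply Proposition~\ref{prop:plant} to the data of Lemma~\ref{lem:amp}, with $\Sigma=\Sigma_1$ and $F=F_1$. If $|\Sigma_i|\le N_0$ for all $i$, the resulting oscillator bank satisfies
\begin{equation}\label{eq:main}
\begin{gathered}
\tfrac12(V^k-\tau)\le\|x_F\|_\C\le2(V^k+k\tau),\\
n\le2(D+1)N_0 .
\end{gathered}
\end{equation}
The plant depends only on $k$, $v$, $J$ and the sets $\Sigma_i$.

\section{Hardness of approximation}

\subsection{Constant factors}

For constant factors we can use the theorem of Condon, Feigenbaum, Lund and Shor on debates against a random player \cite{CFLS}. In our terms it states the following. For every $\cL$ in PSPACE there are constants $q$ and $c_0>s_0\ge0$, and a polynomial-time map from words to games, such that:
\begin{itemize}
\item the payoff is an explicitly given average of polynomially many $\{0,1\}$-valued functions, each of at most $q$ coordinates;
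\item the value is at least $c_0$ if $w\in\cL$, and at most $s_0$ otherwise.
\end{itemize}

\begin{theorem}\label{th:const}
For every constant $\rho>1$, $\mathrm{Gap}(\rho)$ is PSPACE-complete under deterministic polynomial-time reductions, even for oscillator banks.
\end{theorem}

\begin{proof}
Membership follows from Proposition~\ref{prop:upper}. For the games just described, $\sum_jI_j\le q$, so we may take $\alpha=1/(q+2)$. Then $V\ge c_1$ if $w\in\cL$ and $V\le s_1$ otherwise, for rational constants $c_1>s_1>0$.

Fix $k$ with $(c_1/s_1)^k>4\rho$. The functions $\Phi_i$ have polynomially many frequencies and can be expanded in polynomial time. Take $F_i=\Phi_i$ and $\tau=0$. By \eqref{eq:main}, the state $x_F/(2s_1^k)$ has gauge at most one if $w\notin\cL$, and greater than $\rho$ if $w\in\cL$. The result follows, since PSPACE is closed under complement.
\end{proof}

\subsection{Factors that grow with the dimension}

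Larger gaps require $k$ to grow, and then the $\Phi_i$ have too many frequencies. Parity payoffs allow us to keep only a random sample of them. This part does not use \cite{CFLS}.

\begin{theorem}\label{th:half}
For every fixed $\delta\in(0,1/2)$, $\mathrm{Gap}(n^{1/2-\delta})$ is PSPACE-complete under randomized polynomial-time reductions, even for oscillator banks. On words of length $\ell$, the reduction fails with probability at most $4^{-\ell}$.
\end{theorem}

\begin{proof}
Membership follows from Proposition~\ref{prop:upper}. For hardness we may assume that $\ell$ is large. Fix integers $R\ge3$ and $a\ge2$, and put $\eps=1/a$ and $R'=R-\eps$. Take the game of Proposition~\ref{prop:game}. Since $I_j\le2$, we may let $\alpha$ be the largest power of two not exceeding $1/(2v+2)$.

Put $c=1-\alpha\eta$. If $w\in\cL$, then $V\ge c$. Otherwise Bernoulli's inequality gives
\[
V\le1-R'\alpha\eta\le c^{R'}.
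\]
Let $L=v^{7a}$, let $k$ be the least integer with $c^k\le1/L$, and let $\tau=L^{-R'}/k$. Then
\[
c^k\ge\frac1{2L},\qquad k=O(v\log L),\qquad D=O(v^2\log L).
\]

\emph{Sampling.} The function $\phi$ is a parity payoff. Its sampler calls that of $f$ with probability $\alpha$, and otherwise returns $(1,\emptyset)$. Run it independently for blocks $i,\dots,k$. Let $\sigma$ be the product of the signs. Let $\nu$ have independent uniform signs on the union of the sampled sets, and zeros elsewhere. Then
\[
\Phi_i(\theta)=\E[\sigma\cos(\nu\cdot\theta)].
\]
Let $F_i$ be the average of $N_1$ independent samples of $\sigma\cos(\nu\cdot\theta)$, and let $\Sigma_i$ consist of the sampled vectors $\pm\nu$.

The difference $F_i-\Phi_i$ is $2D$-Lipschitz for the sup norm on $\theta$. It therefore suffices to bound it by $\tau/2$ on a grid of mesh at most $\tau/(2D)$, with at most $(14D/\tau)^D$ points. By Hoeffding's inequality, the probability that $\|F_i-\Phi_i\|_\infty>\tau$ for some $i$ is at most
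\[
2k(14D/\tau)^D\exp(-N_1\tau^2/8).
\]
As $k,\ell\le D$, this is at most $4^{-\ell}$ for a suitable $N_1=O(\tau^{-2}D\log(D/\tau))$.

\emph{The gap.} By \eqref{eq:main} with $N_0=2N_1$,
\[
n=O(v^6L^{2R'}\log^5L),
\]
so $n\le L^{2R'+\eps}$ for large $\ell$. The construction takes polynomial time. When the sampling succeeds, \eqref{eq:main} gives
\begin{equation}\label{eq:gap}
\begin{aligned}
w\in\cL&\ \Rightarrow\ \|x_F\|_\C\ge1/(8L),\\
w\notin\cL&\ \Rightarrow\ \|x_F\|_\C\le4L^{-R'} .
\end{aligned}
\end{equation}
The ratio of these bounds is $L^{R'-1}/32$. For large $\ell$ it exceeds $2n^{\chi}$, where
\begin{equation}\label{eq:chi}
\chi=\frac{R'-1-\eps}{2R'+\eps}.
\end{equation}
Choose $R$ so large that $\chi\ge1/2-\delta$. The reduction outputs the plant and the rational state $L^{R'}x_F/4$.
\end{proof}

Consequently, unless PSPACE equals the polynomial hierarchy PH, no polynomial-time algorithm with an oracle in PH attains the factor $n^{1/2-\delta}$. Mixed-integer linear feasibility is one such oracle.

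\subsection{Implicit representations}

Invariant sets are usually computed once, off-line. One may thus accept an expensive computation, provided that it ends with a short description. The next result concerns the existence of such descriptions.

\begin{theorem}\label{th:fixed}
Let $\cL$ be in PSPACE and let $\delta\in(0,1/3)$. For every large $\ell$ there are a rational oscillator bank and a circuit $w\mapsto x(w)$, both of size polynomial in $\ell$, with the following property. Every set $\Omega$ with
\begin{equation}\label{eq:sandwich}
n^{-1/3+\delta}\,\C\subseteq\Omega\subseteq\C
\end{equation}
satisfies $x(w)\in\Omega\Leftrightarrow w\notin\cL$, for all $w\in\{0,1\}^\ell$.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{th:half} with $R=3$, using the second assertion of Proposition~\ref{prop:game}. Take $a$ so large that $\chi\ge1/3-\delta$ in \eqref{eq:chi}.

For each word, the sampling fails with probability at most $4^{-\ell}$. Hence one choice of the random bits succeeds for all $2^\ell$ words. Fix this choice. The word affects only the sampled signs, so the sets $\Sigma_i$, and hence the plant, do not depend on it.

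The state $x(w)=16L\,x_F$ is computed from $w$ by a circuit of polynomial size. By \eqref{eq:gap}, its gauge is at least two if $w\in\cL$, and at most $n^{-\chi}$ otherwise.
\end{proof}

The set $\Omega$ need not be convex or invariant.

\begin{corollary}
Fix $\delta\in(0,1/3)$. Suppose that every rational oscillator bank admits a set \eqref{eq:sandwich} that is defined, with auxiliary variables, by rational linear inequalities of total bit size polynomial in that of the plant.
\begin{enumerate}
\item[(i)] If the auxiliary variables are real and existentially quantified, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
\item[(ii)] If some of them may be required to be integer, then $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$.
\item[(iii)] If Boolean connectives and a bounded number of alternations of real quantifiers are allowed, then $\mathrm{PSPACE}\subseteq\mathrm{PH/poly}$.
\end{enumerate}
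\end{corollary}

\begin{proof}
Given the description, membership of a rational point is in P in case (i), in NP in case (ii), and in PH in case (iii) \cite{Sontag}. Apply Theorem~\ref{th:fixed} to a PSPACE-complete language, and use the description and the circuit as advice.
\end{proof}

\begin{remark}
The lower bound in Proposition~\ref{prop:plant} uses the constraints only up to time $T_0=2^{O(D^2)}$. The hardness results therefore also hold for the set of states that can be kept in $X$ for $N$ steps, with $N$ written in binary. This set has an exact implicit representation of size linear in $N$, as in \cite{FA}. Unless $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$, that dependence cannot in general be made polylogarithmic, even with integer variables and a loss of $n^{1/3-\delta}$.
\end{remark}

\section{An example}

A game with two moves shows how the input acts as a bet. Let $f=(1+z_1)z_2/2$ and $J=\{1\}$. Chance picks $z_1$, the player answers $z_2=1$, and the value is $1/2$. The payoff $(1+f)/2$ corresponds to
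\[
F=\tfrac12+\tfrac14(1+\cos\theta_1)\cos\theta_2,\qquad\Gamma=\{\pm e_1\}.
\]
Proposition~\ref{prop:plant} gives eight oscillators. Seven of them generate the free output $\sin(\omega_0t)F(\omega_1t,\omega_2t)$, whose peak is close to one. The eighth is tuned to $\omega_1$ and starts at rest.

The function $F$ has no component at $\pm e_1$, so exciting the eighth oscillator cancels none of its tones. Nevertheless, the correction $H=F-\frac14\cos\theta_1$ takes only the values $3/4$ and $-1/4$ on $\{0,\pi\}^2$, and hence $\|H\|_\infty=3/4$. The law with $\theta_1$ uniform on $\{0,\pi\}$ and $\theta_2=0$ is neutral and gives $\E F=3/4$.

For $D=2$, the error terms in \eqref{eq:err1} and \eqref{eq:err2} are below $0.004$. Thus $\|x_F\|_\C$ equals $3/4$ to within $0.4\%$. The input lowers the peak by adding a new tone, whose amplitude is the stake that hedges the first move.

\section{Conclusions}

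Under Assumption~\ref{ass}, approximating the maximal control invariant set within any constant factor is PSPACE-complete, already with one input and symmetric constraints. Under randomized reductions the same holds for the factor $n^{1/2-\delta}$. Without input the problem lies in coNP. For fixed plants, and under standard complexity assumptions, implicit linear descriptions of polynomial size cannot attain the factor $n^{1/3-\delta}$. We leave open whether this last exponent can be raised to $1/2$.

The hard plants combine many undamped modes with exponentially separated time scales. The results are therefore compatible with the good behavior of implicit methods on plants that need only a moderate horizon. They show that a polynomial guarantee for such methods must rely on additional properties of the plant.

\end{document}
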